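# Sharp Bounds on Error Rebounds for Methods Converging to the Nearest Solution of a Monotone Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direct method of Bello Cruz and Iusem converges to the solution nearest to the starting point. We determine how regular such convergence can be. In dimension at least three, every black-box method that has this property for all smooth convex functions with a minimizer loses, on one of them, half of its correct digits infinitely often: its error falls to $d$ and then returns to about $\sqrt{\rho d}$, where $\rho$ is the initial error. We find the exact size of the unavoidable rebound, and show that retaining all the half-spaces generated by the method attains it. In infinite dimension the worst rebound of the original method is exactly $\sqrt{d(2\rho-d)}$, which exceeds the optimum by a factor tending to $\sqrt2$ as $d/\rho\to0$. Every such black-box method also has a trajectory of infinite length on some smooth convex function in $\mathbb R^3$, while this can be avoided in $\mathbb R^2$.

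**Keywords:** Monotone variational inequalities, Nearest solution, Projection method, Armijo-type search, Lower bounds, Resisting oracle.

**Mathematical Subject Classification:** 47J25, 65K15, 90C25, 90C60.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is closed, convex and nonempty, and $T:\mathcal H\to\mathcal H$ is monotone and continuous. We deal with the variational inequality VIP$(T,C)$:

$$\text{find } x\in C \text{ such that } \langle T(x),y-x\rangle\ge0\quad\forall\,y\in C.$$

Its solution set $S(T,C)$ is closed and convex, and we assume that it is nonempty. A starting point $x^0\in C$ then singles out the *nearest solution* $x^*=P_{S(T,C)}(x^0)$, where $P_K$ denotes the orthogonal projection onto $K$.

Korpelevich's method [13], and its variant with an Armijo-type search [12], never increase the distance from the iterate to any solution. However, their limit need not be $x^*$. Bello Cruz and Iusem [4] obtained convergence to $x^*$ by adding a projection step of the kind used in [11] and [16] (see also [1]). Their method has parameters $\delta\in(0,1)$ and $\{\beta_k\}\subset[\hat\beta,\tilde\beta]\subset(0,\infty)$.

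**Algorithm A**

**Initialization step.** Choose $x^0\in C$.

**Iterative step.** Compute $\bar x^k:=P_C(x^k-\beta_kT(x^k))$, and stop if $\bar x^k=x^k$. Otherwise, let $j(k)$ be the least integer $j\ge0$ such that

$$\big\langle T\big(x^k+2^{-j}(\bar x^k-x^k)\big),\,x^k-\bar x^k\big\rangle\ge\frac{\delta}{\beta_k}\|x^k-\bar x^k\|^2,\tag{1}$$

and set

$$y^k:=x^k+2^{-j(k)}(\bar x^k-x^k),$$

$$H_k:=\{z:\langle z-y^k,T(y^k)\rangle\le0\},\qquad W_k:=\{z:\langle z-x^k,x^0-x^k\rangle\le0\},$$

$$x^{k+1}:=P_{H_k\cap W_k\cap C}(x^0).\tag{2}$$

When a method stops, we repeat its last iterate forever. If $T$ is uniformly continuous on bounded sets, then $\{x^k\}$ converges strongly to $x^*$ [4]. The error $\|x^k-x^*\|$, however, is not claimed to decrease. We ask how much accuracy can be lost once it has been reached, and whether another method could keep the limit $x^*$ and lose less.

For $0<d<\rho$, define the *rebound* $r(\rho,d)$ of a deterministic method as the supremum of $\|x^l-x^*\|$ over all problems to which the method applies and all $k<l$ such that

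$$\|x^0-x^*\|\le\rho,\qquad\|x^k-x^*\|\le d.$$

For Algorithm A and its variant below, the problems are those with $T$ uniformly continuous on bounded sets. A method with nonincreasing error would have $r(\rho,d)\le d$. The answer involves the functions

$$\omega(\rho,d):=\left(\frac{d^2+d\sqrt{4\rho^2-3d^2}}{2}\right)^{1/2},\qquad\omega_A(\rho,d):=\sqrt{d(2\rho-d)},\tag{3}$$

which behave like $\sqrt{\rho d}$ and $\sqrt{2\rho d}$ when $d/\rho\to0$. We prove the following.

i) If $\dim\mathcal H\ge3$, every black-box method that converges to the nearest minimizer of each smooth convex function having one satisfies $r\ge\omega$. Rebounds of almost this size occur infinitely often on a single function with a unique minimizer.

ii) The variant of Algorithm A that retains all the half-spaces $H_k$ satisfies $r=\omega$ if $\dim\mathcal H\ge3$.

iii) If $\mathcal H$ is infinite dimensional, Algorithm A satisfies $r=\omega_A$ for every choice of its parameters. Strongly monotone Lipschitz operators suffice to approach this value.

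Item (i) follows from a more general result, Theorem 1. Take the projections of $x^0$ onto a decreasing family of closed convex sets with a common point, all contained in a hyperplane through $x^0$. Up to an arbitrarily small translation, any method as in (i) can be forced to visit these points in order, with any prescribed accuracies. The variant in (ii) generates only sequences of projections onto decreasing sets, so it displays just the behavior that cannot be avoided. A second consequence is that every method as in (i) has a trajectory of infinite length on some function in $\mathbb R^3$. We show that this fails in $\mathbb R^2$.

The closest earlier results that we know concern particular methods. Torralba [18] constructed a convex function on the plane whose Tikhonov path has infinite length, and Bolte and Pauwels [6] gave smooth examples. In contrast, the gradient method with the usual stepsizes has trajectories of finite length on solvable smooth convex problems in finite dimension [5]. Pang [15] proved lower bounds on the rate of Haugazeau's method. Complexity lower bounds [14, 9] do cover all methods, but they concern the time needed to reach a given accuracy. Our lower bounds allow any finite amount of computation between two iterates.

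We use several known devices. Resisting oracles and the use of a new coordinate at each step come from [14], and the smoothing of hard instances by infimal convolution from [9]. Nested convex sets underlie the examples in [18, 6]. Extending finitely or countably many prescribed values by Kirszbraun's theorem is the technique of [8], used recently in [3]. The variant in (ii) is an instance of the shrinking projection method of [17]; see [7] for a version with a line search. What is new about it here is its optimality.

Some restrictions deserve mention. The function in (i) depends on the method, and the method must work on the whole class of smooth convex functions, so nothing is asserted about methods confined to well conditioned problems. The dimension of the example in (iii) grows with the required precision. Finally, the variant in (ii) stores a growing number of half-spaces. We do not know whether a bounded number suffices to attain $\omega$.

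## 2 Preliminary results

We begin with the sequences that will turn out to be unavoidable.

**Definition 1.** *A finite or infinite sequence $\{q^i\}$ is nested with respect to $x^0$ if $\langle q^j-q^i,x^0-q^i\rangle\le0$ whenever $i<j$.*

Expanding the squares shows that this condition is equivalent to

$$\|q^j-q^i\|^2\le\|q^j-x^0\|^2-\|q^i-x^0\|^2\qquad(i<j).\tag{4}$$

**Lemma 1.**

*i) A bounded infinite nested sequence $\{q^i\}$ converges strongly to some $q$. If $\Gamma_i$ is the closed convex hull of $\{q^j:j\ge i\}$, then $q^i=P_{\Gamma_i}(x^0)$ and $\bigcap_i\Gamma_i=\{q\}$.*

*ii) If $\{\Gamma_i\}$ is a decreasing sequence of closed convex sets containing a point $s$, then $q^i:=P_{\Gamma_i}(x^0)$ is nested, $\|q^i-x^0\|\le\|s-x^0\|$, and $(q^i,q^j,s)$ is nested for $i<j$.*

*Proof.* i) By (4), $\{\|q^i-x^0\|\}$ is nondecreasing, hence convergent, and $\{q^i\}$ is a Cauchy sequence. The set $\Gamma_i$ contains $q^i$ and lies in $\{z:\langle z-q^i,x^0-q^i\rangle\le0\}$, so $q^i=P_{\Gamma_i}(x^0)$. All the $\Gamma_i$ contain $q$, and their diameters tend to $0$.

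ii) Apply the variational characterization of the projection. □

**Lemma 2.** *On the set $0\le d\le\rho$, the functions in (3) are continuous, positively homogeneous and nondecreasing in each variable. For $0<d<\rho$,*

$$d<\sqrt{\rho d}\le\omega(\rho,d)<\omega_A(\rho,d)<\min\{\rho,\sqrt{2\rho d}\}.$$

*Proof.* Put $D=\sqrt{4\rho^2-3d^2}\ge d$. The derivative of $2\omega^2$ with respect to $d$ equals $(2dD+4\rho^2-6d^2)/D\ge4(\rho^2-d^2)/D\ge0$. The other monotonicity claims are clear. The inequalities $\sqrt{\rho d}\le\omega<\omega_A$ are equivalent to $2\rho-d\le D<4\rho-3d$, which reduce after squaring to $d\le\rho$ and $(\rho-d)^2>0$. The remaining claims are immediate. □

**Lemma 3.**

*i) If $(p,p',s)$ is nested, $\rho=\|s-x^0\|$ and $d=\|p-s\|$, then $d\le\rho$ and $\|p'-s\|\le\omega(\rho,d)$.*

*ii) If $0<d<\rho=\|s-x^0\|$, then every plane through $x^0$ and $s$ contains a nested triple $(p,p',s)$ with $\|p-s\|=d$ and $\|p'-s\|=\omega(\rho,d)$.*

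*Proof.* Assume $x^0=0$, and write $a=s-p$, $b=s-p'$, $X=\|b\|^2$. The triple is nested if and only if

$$\langle s,a\rangle\ge d^2,\qquad u:=\langle s,b\rangle-X\ge0,\qquad\langle s+b,a\rangle\ge d^2+X+u.\tag{5}$$

i) The first inequality gives $d\le\rho$. Since $\|s+b\|^2=\rho^2+3X+2u$, the third one and the Cauchy–Schwarz inequality give

$$(d^2+X)^2+2ud^2\le(d^2+X+u)^2\le d^2(\rho^2+3X+2u).$$

Hence $(d^2+X)^2\le d^2(\rho^2+3X)$. The larger root of the corresponding quadratic equation in $X$ is $\omega(\rho,d)^2$.

ii) Let $X=\omega(\rho,d)^2\in(d^2,\rho^2)$, and choose $b$ in the plane with $\|b\|^2=\langle s,b\rangle=X$. Then $u=0$ and $\|s+b\|=(d^2+X)/d$. The vector $a=d^2(s+b)/(d^2+X)$ has norm $d$ and satisfies the third inequality of (5) with equality. Therefore

$$\langle s,a\rangle-d^2=X-\langle a,b\rangle=X\,\frac{X-d^2}{X+d^2}\ge0.\qquad\square$$

Next we specify the methods covered by the lower bounds. Let $\mathcal F$ be the class of convex differentiable functions $f:\mathcal H\to\mathbb R$ that have a $1$-Lipschitz gradient and attain the minimum value $0$. We identify $f$ with the problem VIP$(\nabla f,\mathcal H)$.

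A *query* is a pair $(z,\lambda)\in\mathcal H\times[0,\infty)$. Its *answer* consists of the point $y=(I+\lambda\nabla f)^{-1}(z)$ and the germ of $f$ at $y$. Thus a query can provide a function value, a gradient, any higher derivative that exists, or an exact proximal step.

**Definition 2.** *A black-box method started at $x^0$ is a rule that determines, for each $k\ge0$, the iterate $x^k$ and query number $k$ from the answers to queries $0,\dots,k-1$. The rule may depend on a random parameter whose law does not depend on $f$; in that case iterates and queries are assumed strongly measurable for each $f$. It is a nearest-solution method if, for each $f\in\mathcal F$, $\{x^k\}$ converges strongly to $P_{\operatorname{argmin}f}(x^0)$ almost surely.*

A method that makes finitely many queries per iteration fits this definition if we repeat the current iterate during the inner loop. Examples of nearest-solution methods are Algorithm A and Halpern's iteration [10] for $I-\nabla f$ with weights $1/(k+2)$.

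Let $h:\mathcal H\to[0,\infty)$ be convex and $1$-Lipschitz, with nonempty zero set $Z$. Define

$$F[h](x):=\min_{p\in\mathcal H}\Big\{h(p)^2+\tfrac12\|x-p\|^2\Big\}.$$

This is the Moreau envelope of $h^2$. Its gradient is $I-\operatorname{prox}_{h^2}$, which is nonexpansive (see [2, Chapter 12]). Hence $F[h]\in\mathcal F$, and $\operatorname{argmin}F[h]=Z$. We call $p=\operatorname{prox}_{(1+\lambda)h^2}(z)$ the *contact point* of the query $(z,\lambda)$ for $h$.

**Lemma 4.** *Let $p$ be the contact point of $(z,\lambda)$ for $h$.*

*i) If $z\notin Z$, then $h(p)>0$.*

*ii) If $\tilde h$ is another function of the same kind and $\tilde h=h$ near $p$, then $F[\tilde h]$ and $F[h]$ give the same answer to $(z,\lambda)$.*

*Proof.* Put $g=h^2$, $\tilde g=\tilde h^2$ and $u=(z-p)/(1+\lambda)\in\partial g(p)$.

i) If $h(p)=0$, then $0\le g(x)\le\|x-p\|^2$ for all $x$. So $u=0$ and $z=p\in Z$.

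ii) Let $y=p+u$. Then $\operatorname{prox}_g(y)=p$, $\nabla F[h](y)=u$ and $y+\lambda u=z$, so $y$ is the point in the answer of $F[h]$. For $x$ near $y$, the functions $g$ and $\tilde g$ agree near $\operatorname{prox}_g(x)$, and so have the same subdifferential there. Hence $\operatorname{prox}_{\tilde g}(x)=\operatorname{prox}_g(x)$ and $F[\tilde h](x)=F[h](x)$. In particular $y+\lambda\nabla F[\tilde h](y)=z$. □

**Lemma 5.** *Suppose that finitely many pairs $(X_i,U_i)\in\mathcal H\times\mathcal H$ satisfy $\langle U_i-U_j,X_i-X_j\rangle>0$ for $i\ne j$. Then there is a Lipschitz, strongly monotone $T_0:\mathcal H\to\mathcal H$ with $T_0(X_i)=U_i$ for all $i$.*

*Proof.* For small $t>0$, the map $X_i\mapsto X_i-tU_i$ has a Lipschitz constant $c<1$. By the Kirszbraun–Valentine theorem [19], it extends to a $c$-Lipschitz map $M:\mathcal H\to\mathcal H$. Take $T_0=(I-M)/t$. □

Finally, we record what is needed from [4].

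**Proposition 1.** *The search (1) terminates whenever $x^k\in C$ and $\bar x^k\ne x^k$, and then $S(T,C)\subset H_k$. For Algorithm A, $S(T,C)\subset W_k$ for all $k$, and $\{\|x^k-x^0\|\}$ is nondecreasing.*

*Proof.* See Propositions 2–4 and Corollary 1 in [4]. □

## 3 A lower bound for all nearest-solution methods

In this section we fix a nearest-solution method and translate the space so that $x^0=0$. We also fix $\varepsilon\in(0,1)$, a unit vector $v$, and a bounded nested sequence $\{q^i\}_{i\ge1}$ orthogonal to $v$. Let $q$ and $\Gamma_i$ be as in Lemma 1(i).

The idea is to present $\Gamma_1,\Gamma_2,\dots$ in turn as the apparent solution set. The direction $v$ serves to prevent the method from querying an exact solution. This allows us to shrink the solution set later without changing any past answer.

### 3.1 Construction of the resisting function

A *chain* is a finite or infinite list of triples $(G_n,I_n,c_n)$, $n=0,1,\dots$, where:

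- the $G_n$ belong to the family $\{\Gamma_i\}$ and $G_{n+1}\subset G_n$;
- the $I_n\subset[0,\varepsilon]$ are compact intervals, of positive length at most $\varepsilon2^{-n}$, and $I_{n+1}\subset I_n$;
- $0<c_n\le1$.

We associate with it

$$K_n:=G_n+I_nv,\qquad h_n:=\max_{m\le n}c_m\operatorname{dist}(\cdot,K_m),\qquad f_n:=F[h_n].$$

The zero set of $h_n$ is $K_n$. For an infinite chain, let $\{t\}=\bigcap_nI_n$. Every $K_n$ contains $q+tv$, so $h_\infty:=\sup_nh_n$ is finite, convex and $1$-Lipschitz. The function $f_\infty:=F[h_\infty]$ belongs to $\mathcal F$, and

$$\operatorname{argmin}f_\infty=\Big(\bigcap_nG_n\Big)+tv.\tag{6}$$

All runs of the method will use the same random parameter. Let $(z^n,\lambda_n)$ be query number $n$ in the run on $f_{n-1}$ (for $n=0$ it does not depend on the function). Let $p^n$ be its contact point for $h_n$. Define the event

$$B_n:=\{\langle z^n,v\rangle\in I_n\}\ \cup\ \bigcup_{m<n}\big\{0<h_m(p^m)<2c_n\operatorname{dist}(p^m,K_n)\big\}.\tag{7}$$

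We call the chain *admissible* if $\Pr(B_n)\le\varepsilon2^{-n-3}$ for each of its indices.

**Proposition 2.** *An admissible chain with indices $0,\dots,n-1$, possibly empty, can be extended by one term so that it remains admissible. Any $\Gamma_i\subset G_{n-1}$ can be prescribed as $G_n$ (any $\Gamma_i$, if $n=0$).*

*Proof.* The random variables $z^n$ and $p^0,\dots,p^{n-1}$ are determined by the given terms. Take $M$ disjoint compact subintervals of $I_{n-1}$ (of $[0,\varepsilon]$ if $n=0$), each of positive length at most $\varepsilon2^{-n}$. One of them contains $\langle z^n,v\rangle$ with probability at most $1/M$, and we take it as $I_n$. With $K_n$ thus fixed, the probability of the union over $m<n$ in (7) tends to $0$ as $c_n\to0$. It suffices to choose $M$ large and then $c_n$ small. □

**Proposition 3.** *Consider an infinite chain. Outside $\bigcup_mB_m$, the runs on $f_n$ and on $f_\infty$ generate the same iterates $x^0,\dots,x^{n+1}$, for every $n$.*

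*Proof.* Suppose that no $B_m$ occurs, and fix $m$. Since $z^m\notin K_m$, Lemma 4(i) gives $a:=h_m(p^m)>0$. By (7), $c_n\operatorname{dist}(p^m,K_n)\le a/2$ for all $n>m$. All the functions involved are $1$-Lipschitz, so on the ball with center $p^m$ and radius $a/4$,

$$c_n\operatorname{dist}(\cdot,K_n)\le\tfrac34a\le h_m\qquad(n>m).$$

Thus $h_n=h_m$ on this ball for $m\le n\le\infty$. By Lemma 4(ii), all the $f_n$ with $m\le n\le\infty$ give the same answer to $(z^m,\lambda_m)$.

We now show by induction on $m$ that the runs on the $f_n$ with $m\le n\le\infty$ receive the same answers to queries $0,\dots,m$. By the induction hypothesis, which includes the run on $f_{m-1}$, query number $m$ equals $(z^m,\lambda_m)$ in all of them. For $m=0$ this holds trivially. We have just seen that its answer is common. The claim on the iterates follows from Definition 2. □

**Theorem 1.** *Let a nearest-solution method be started at $x^0$. Let $\{q^i\}_{i\ge1}$ be a bounded sequence, nested with respect to $x^0$, with limit $q$, and let $v$ be a unit vector orthogonal to every $q^i-x^0$. Given $\varepsilon\in(0,1)$ and positive numbers $\eta_i$, there exist $f\in\mathcal F$, $t\in[0,\varepsilon]$ and indices $0<k_1<k_2<\cdots$ such that:*

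*i) $x^*=q+tv$ is the only minimizer of $f$;*

*ii) with probability at least $1-\varepsilon$, the run on $f$ satisfies $\|x^{k_i}-(q^i+tv)\|\le\eta_i$ for all $i$.*

*For a deterministic method, the inequalities in (ii) hold with certainty.*

*Proof.* Assume $x^0=0$. We build an admissible chain in stages, starting from the empty one.

At stage $i$, use Proposition 2 to extend the current finite chain to an infinite admissible chain whose new terms all have $G_n=\Gamma_i$. Let $f^{(i)}$ be its limit function and $t_i$ the common point of its intervals. By (6) and Lemma 1(i), the minimizer of $f^{(i)}$ nearest to $0$ is $q^i+t_iv$. The run on $f^{(i)}$ converges to this point almost surely. Hence we can choose $k_i\ge i$, larger than all the indices retained so far, such that $\varepsilon2^{-k_i}\le\eta_i/2$ and the event

$$A_i:=\big\{\|x^{k_i}-q^i-t_iv\|>\eta_i/2\ \text{ in the run on }f^{(i)}\big\}$$

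has probability at most $\varepsilon2^{-i-1}$. Retain the terms with $n\le k_i$ and discard the others. The events $B_n$ of the discarded terms have total probability at most $\varepsilon2^{-k_i-3}\le\varepsilon2^{-i-3}$.

The retained terms form an infinite admissible chain. Let $f$ be its limit function and $t$ the common point of its intervals. Item (i) follows from (6) and Lemma 1(i). Both $t$ and $t_i$ lie in $I_{k_i}$, so $|t-t_i|\le\eta_i/2$.

The events $A_i$, the events $B_n$ of the final chain, and those of all the discarded terms have total probability at most $\varepsilon/2+\varepsilon/4+\varepsilon/8<\varepsilon$. Suppose that none of them occurs. The final chain and the infinite chain of stage $i$ share the function $f_{k_i}$. Applying Proposition 3 to both, we find that the runs on $f$ and on $f^{(i)}$ have the same iterate $x^{k_i}$. Since $A_i$ does not occur, (ii) follows. □

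### 3.2 Rebounds and jumps

We apply Theorem 1 to two planar sequences. In both proofs $x^0=0$, $E$ is a two-dimensional subspace, and $v$ is a unit vector orthogonal to $E$.

**Corollary 1.** *Let $\dim\mathcal H\ge3$, $0<d_1<\rho$ and $\varepsilon\in(0,1)$. For every nearest-solution method there exist $f\in\mathcal F$ with a unique minimizer $x^*$, numbers $d_1>d_2>\cdots$ tending to $0$, and indices $k_1<l_1<k_2<l_2<\cdots$, such that $\|x^0-x^*\|\le(1+\varepsilon)\rho$ and, with probability at least $1-\varepsilon$,*

$$\|x^{k_i}-x^*\|\le(1+\varepsilon)d_i,\qquad\|x^{l_i}-x^*\|\ge(1-\varepsilon)\,\omega(\rho,d_i)\qquad\text{for all }i.$$

*Proof.* Fix $s\in E$ with $\|s\|=\rho$. Given $d_i$, let $(p,p',s)$ be the triple in $E$ provided by Lemma 3(ii). The points $p,p'$ have norm at most $\rho$, and they are nonzero because $d_i<\omega(\rho,d_i)<\rho$. Put

$$\sigma=\frac{\varepsilon d_i}{2\rho},\qquad q^{2i-1}=(1-\sigma)p,\qquad q^{2i}=(1-\sigma)p'.$$

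The pair $(q^{2i-1},q^{2i})$ is nested. Moreover,

$$\langle q^{2i-1},s-q^{2i-1}\rangle=(1-\sigma)\big(\langle p,s-p\rangle+\sigma\|p\|^2\big)>0,$$

and likewise for $q^{2i}$. So $s$ is interior to each half-plane $\{z\in E:\langle q^j,z-q^j\rangle\ge0\}$ with $j\le2i$. The next two points tend to $s$ as $d_{i+1}\to0$, so we can choose $d_{i+1}<d_i/2$ for which they lie in all these half-planes.

The resulting sequence is nested and converges to $s$. It satisfies

$$\|q^{2i-1}-s\|\le d_i+\varepsilon d_i/2,\qquad\|q^{2i}-s\|\ge\omega(\rho,d_i)-\varepsilon d_i/2.$$

Apply Theorem 1 with $\eta_{2i-1}=\eta_{2i}=\varepsilon d_i/2$ and with $\varepsilon\min\{1,\rho\}$ in place of $\varepsilon$. The result follows from $q^j+tv-x^*=q^j-s$ and $d_i\le\omega(\rho,d_i)$. □

Since $\omega(\rho,d)\ge\sqrt{\rho d}$, a relative error of $10^{-2n}$ is followed by one of about $10^{-n}$, for arbitrarily large $n$.

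**Corollary 2.** *Let $\dim\mathcal H\ge3$, $\varepsilon\in(0,1)$, and let $\ell_1\ge\ell_2\ge\cdots>0$ satisfy $\sum_i\ell_i^2<\rho^2$. For every nearest-solution method there exist $f\in\mathcal F$ with a unique minimizer $x^*$ and indices $0=k_0<k_1<\cdots$, such that $\|x^0-x^*\|\le\rho$ and, with probability at least $1-\varepsilon$,*

$$\|x^{k_i}-x^{k_{i-1}}\|\ge\ell_i\qquad\text{for all }i\ge1.$$

*Proof.* Choose $\sigma>1$ with $\sigma^2\sum_i\ell_i^2<\rho^2$. Let $q^i\in E$ have polar coordinates $(r_i,\phi_i)$, where

$$r_i^2=\sigma^2\sum_{j\le i}\ell_j^2,\qquad\phi_1=0,\qquad\phi_{i+1}=\phi_i+(-1)^i\arctan(\sigma\ell_{i+1}/r_i).$$

The angular increments alternate in sign, and their sizes are nonincreasing and less than $\pi/2$. Thus $|\phi_j-\phi_i|\le|\phi_{i+1}-\phi_i|$ for $j>i$, and

$$\langle q^i,q^j\rangle\ge r_ir_{i+1}\cos(\phi_{i+1}-\phi_i)=r_i^2,$$

with equality for $j=i+1$. So the sequence is nested, $\|q^1\|=\sigma\ell_1$ and $\|q^{i+1}-q^i\|=\sigma\ell_{i+1}$. Apply Theorem 1 with $\eta_i=(\sigma-1)\ell_{i+1}/2$, decreasing $\varepsilon$ if necessary so that $\sigma^2\sum_i\ell_i^2+\varepsilon^2\le\rho^2$. □

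If $\ell_i$ is a small multiple of $1/(\sqrt i\,\log(i+1))$, we obtain $\sum_i\|x^{k_i}-x^{k_{i-1}}\|^p=\infty$ for all $p\in[1,2)$. In particular, the trajectory has infinite length.

### 3.3 The case of the plane

The sequences used above are planar, and Tikhonov paths can have infinite length in the plane [18, 6]. Nevertheless, the extra direction $v$ cannot be dispensed with. The following method is not meant to be efficient.

**Proposition 4.** *For $\mathcal H=C=\mathbb R^2$, there is a deterministic method, using only values of $T$, that converges to the nearest solution and satisfies $\sum_k\|x^{k+1}-x^k\|<\infty$ for every continuous monotone $T$ with a zero.*

*Proof.* Assume $x^0=0$, and write $S=S(T,\mathbb R^2)$ and $R=\|x^*\|$. Evaluate $T$ along a dense sequence $\{a^n\}$, and put

$$L_n=\{z:\langle T(a^m),z-a^m\rangle\le0\ \text{ for all } m\le n\},\qquad q^n=P_{L_n}(0).$$

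Monotonicity gives $S\subset L_n$. If $z\in\bigcap_nL_n$, then $\langle T(y),z-y\rangle\le0$ for all $y$ by continuity; taking $y=z-tT(z)$ and $t\downarrow0$ gives $T(z)=0$. Hence $\bigcap_nL_n=S$, and $q^n\to x^*$ by Lemma 1.

Let $n_0=0$, and let $n_i$ be the first $n>n_{i-1}$ for which one of the following holds:

a) some $m\le n$ satisfies $T(a^m)=0$ and $\|a^m\|^2-\|q^n\|^2\le4^{-i}$;

b) $L_n\cap\{z:\|z-q^n\|\le1\}$ lies in a strip of width $4^{-i}$.

If $S$ has interior points, the zeros among the $a^m$ are dense in $S$, so (a) eventually holds. Otherwise $S$ lies on a line, and (b) eventually holds by compactness. Thus $n_i$ is well defined. The method keeps as its iterate the most recent point $q^{n_i}$, so it converges to $x^*$.

Write $p=q^{n_i}$ and $p'=q^{n_{i+1}}$. It suffices to show that, for large $i$,

$$\|p'-p\|\le\|p-x^*\|-\|p'-x^*\|+(6\sqrt R+2)\,2^{-i},\tag{8}$$

because the right-hand sides telescope.

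In case (a), (4) gives $\|p'-x^*\|^2\le R^2-\|p\|^2\le4^{-i}$, and (8) follows from the triangle inequality.

In case (b) with $i$ large, $p$, $p'$ and $x^*$ lie in the strip. Let $t,t',t^*$ be their inner products with a unit vector parallel to the strip, oriented so that $t^*\ge0$. Put $\sigma=2^{-i}\sqrt R$. Their normal components are bounded by $R$ and differ by at most $4^{-i}$. As $(p,p',x^*)$ is nested, each of

$$t(t^*-t),\qquad t'(t^*-t'),\qquad t(t'-t)$$

is at least $-\sigma^2$. The first two bounds give $t,t'\in[-\sigma,t^*+\sigma]$. We then get $t'\ge t-2\sigma$, directly if $t\le\sigma$ and from the third bound if $t>\sigma$. Consequently,

$$\|p'-p\|\le t'-t+4\sigma+4^{-i},\qquad\|p'-x^*\|\le t^*-t'+2\sigma+4^{-i},\qquad\|p-x^*\|\ge t^*-t,$$

and (8) follows. □

## 4 An extragradient method attaining the lower bound

We return to a general problem VIP$(T,C)$. The next method has the same parameters as Algorithm A.

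**Algorithm B**

**Initialization step.** Choose $x^0\in C$ and set $C_0:=C$.

**Iterative step.** Apply the stopping test and compute $y^k$ and $H_k$ as in Algorithm A. Set

$$C_{k+1}:=C_k\cap H_k,\qquad x^{k+1}:=P_{C_{k+1}}(x^0).$$

### 4.1 Convergence analysis of Algorithm B

**Theorem 2.** *The sequence generated by Algorithm B is nested with respect to $x^0$ and converges strongly to $x^*$. Moreover:*

*i) $\|x^l-s\|\le\omega(\|x^0-s\|,\|x^k-s\|)$ for all $s\in S(T,C)$ and all $k<l$;*

*ii) $\sum_i\|x^{k_i}-x^{k_{i-1}}\|^2\le\|x^0-x^*\|^2$ for all indices $k_0<k_1<\cdots$.*

*Proof.* By Proposition 1, the decreasing sets $C_k$ contain $S(T,C)$. Lemma 1(ii) shows that $\{x^k\}$ is nested and that $\|x^k-x^0\|\le\|x^*-x^0\|$. Item (i) then follows from Lemma 3(i), and item (ii) from (4). By Lemma 1(i), $x^k$ converges strongly to some $x\in C$ with $\|x-x^0\|\le\|x^*-x^0\|$. It remains to prove that $x$ is a solution, which is clear if the method stops.

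Otherwise, pass to a subsequence along which $\beta_k\to\beta$. Along it, $\bar x^k\to\bar x:=P_C(x-\beta T(x))$. Suppose that $\bar x\ne x$. The characterization of the projection gives

$$\langle T(x),x-\bar x\rangle\ge\frac1\beta\|x-\bar x\|^2>\frac\delta\beta\|x-\bar x\|^2.$$

By continuity, one fixed $j$ satisfies (1) for all large $k$ in the subsequence. Refining it, we may assume that $j(k)$ is constant, so that $y^k$ converges. Since $x^{k+1}\in H_k$,

$$\langle T(y^k),x^k-x^{k+1}\rangle\ge\langle T(y^k),x^k-y^k\rangle\ge2^{-j(k)}\frac{\delta}{\beta_k}\|x^k-\bar x^k\|^2.$$

The left-hand side tends to $0$ and the right-hand side has a positive limit, a contradiction. Hence $\bar x=x$, that is, $x\in S(T,C)$. □

Items (i) and (ii) show that Corollaries 1 and 2 are sharp, including their constants.

## 5 The exact rebound of Algorithm A

The upper bound follows at once from the inequalities in [4].

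**Proposition 5.** *Algorithm A satisfies $\|x^l-s\|\le\omega_A(\|x^0-s\|,\|x^k-s\|)$ for all $s\in S(T,C)$ and all $k<l$.*

*Proof.* Let $\rho=\|x^0-s\|$ and $d=\|x^k-s\|$. Since $s\in W_k$, we have $d\le\rho$. Since $s\in W_l$,

$$\|x^l-s\|^2\le\rho^2-\|x^l-x^0\|^2\le\rho^2-\|x^k-x^0\|^2\le\rho^2-(\rho-d)^2.\qquad\square$$

To approach equality, we make the first step land near the segment from $x^0$ to the solution. The search (1) is then made to accept only very short steps. The iterates forget $H_0$ and slide away from the solution, along a sphere centered at $x^0$.

### 5.1 Construction of the example

Fix the parameters $\delta$ and $\{\beta_k\}$ of Algorithm A, and let $C=\mathcal H$ and $x^0=0$. Take $0<r<\gamma<1$ and unit vectors $s,e$ with $\langle s,e\rangle=\gamma$. Let $E$ be their span, $Q$ the convex cone they generate, and $\Sigma=\{p\in Q:\|p\|=r\}$. Note that

$$\gamma\|p\|\le\langle p,e\rangle\le\|p\|,\qquad\gamma\|p\|\le\langle p,s\rangle\qquad\forall\,p\in Q.\tag{9}$$

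Put $\theta=\gamma^2/6$ and $\kappa_0=r/(\gamma\beta_0)$, and choose $m,\kappa$ such that

$$\delta\kappa_0<\gamma m<\kappa<\kappa_0.\tag{10}$$

The construction depends on a small parameter $\mu>0$. Let $N=\lceil\mu^{-3/2}\rceil$, and let $v_1,\dots,v_N$ be orthonormal vectors orthogonal to $E$. For $k\ge1$, let $j_k$ be the positive integer for which

$$b_k:=\frac{2^{-j_k}\beta_k\kappa}{1-\theta}\in(\mu/2,\mu].\tag{11}$$

It exists if $\mu<\hat\beta\kappa$. Starting from $p^1=rs$ and $w_1=\mu$, define for $1\le k<N$

$$a_k:=1+\frac{w_k^2-b_k\langle p^k,e\rangle}{\|p^k\|^2},\qquad p^{k+1}:=a_kp^k+b_ke,\tag{12}$$

$$w_{k+1}:=\Big((1-\theta)(b_k^2+a_kw_k^2)-w_k^2-\|p^{k+1}-p^k\|^2\Big)^{1/2}.\tag{13}$$

The intended iterates are $x^k:=p^k+w_kv_k$, for $1\le k\le N$.

**Proposition 6.** *For all small $\mu$, the recursion is well defined and:*

*i) $0<w_k\le\mu$ and $\delta<a_k<1$;*

*ii) $\langle x^k,x^{k+1}-x^k\rangle=0$ and $\|x^{k+1}-x^k\|^2=(1-\theta)(b_k^2+a_kw_k^2)$ for $1\le k<N$;*

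*iii) as $\mu\to0$, $\max_{1\le k\le N}\operatorname{dist}(x^k,\Sigma)\to0$ and $\|x^N-re\|\to0$.*

*Proof.* We prove by induction that

$$p^k\in Q,\qquad0<w_k\le\mu,\qquad r^2+\mu^2\le\|x^k\|^2\le r^2+2k\mu^2.\tag{14}$$

This holds for $k=1$. Assume it for some $k<N$. The smallness conditions on $\mu$ below do not depend on $k$.

Since $N\mu^2\to0$, we have $r\le\|p^k\|\le1$. By (9), (11) and (12),

$$\frac{\gamma\mu}{3}\le\frac{\gamma\mu}{2}-\frac{\mu^2}{r^2}\le1-a_k\le\frac\mu r.\tag{15}$$

Hence $\delta<a_k<1$ and $p^{k+1}\in Q$. Next,

$$p^{k+1}-p^k=b_k\Big(e-\frac{\langle p^k,e\rangle}{\|p^k\|^2}p^k\Big)+\frac{w_k^2}{\|p^k\|^2}p^k$$

is an orthogonal decomposition, so $\|p^{k+1}-p^k\|^2\le b_k^2(1-\gamma^2)+\mu^4/r^2$. The expression under the root in (13) is therefore at least

$$(\gamma^2-\theta)b_k^2-\Big(\theta+\frac\mu r\Big)\mu^2-\frac{\mu^4}{r^2}\ \ge\ \mu^2\Big(\frac{\gamma^2}{24}-\frac\mu r-\frac{\mu^2}{r^2}\Big)>0.$$

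It is also at most $b_k^2\le\mu^2$. Thus $0<w_{k+1}\le\mu$.

By (12), $\langle x^k,x^{k+1}\rangle=\langle p^k,p^{k+1}\rangle=\|p^k\|^2+w_k^2=\|x^k\|^2$. Together with (13), this gives (ii). In particular $0\le\|x^{k+1}\|^2-\|x^k\|^2\le2\mu^2$, which completes the induction.

The first claim in (iii) follows from (14). At step $k$, the component of $p^k$ orthogonal to $e$ is multiplied by $a_k$. By (15), that of $p^N$ has norm at most $(1-\gamma\mu/3)^{N-1}$, which tends to $0$. Since $\|p^N\|\to r$ and $\langle p^N,e\rangle>0$, the second claim follows. □

We now prescribe the values $U(\cdot)$ of the operator at finitely many points. Put

$$y^0:=\frac{r^2+\mu^2}{r\gamma}\,e,\qquad U(x^0):=-\frac{y^0}{\beta_0},\qquad U(y^0):=-\frac mr\,x^1,\qquad U(s):=0.\tag{16}$$

For $1\le k<N$, put

$$U(x^k):=\kappa\Big(-e+\frac{w_k}{b_k}v_k\Big),\qquad y^k:=x^k-2^{-j_k}\beta_kU(x^k)=p^k+(1-\theta)b_ke+\theta w_kv_k,\tag{17}$$

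$$U(y^k):=\frac{\kappa}{b_k}\big(a_kx^k-x^{k+1}\big)=\kappa\Big(-e+\frac{a_kw_k}{b_k}v_k-\frac{w_{k+1}}{b_k}v_{k+1}\Big).\tag{18}$$

**Proposition 7.** *For all small $\mu$, any two of the points $X,Y$ listed in (16)–(18) satisfy $\langle U(X)-U(Y),X-Y\rangle>0$.*

*Proof.* We consider three cases.

*Case 1. Both points come from (17)–(18).* The components of their values in $E$ are equal, so only the directions $v_k$ contribute. For the pair $x^k,y^k$, the inner product equals $\kappa(1-a_k)(1-\theta)w_k^2/b_k>0$.

Now let the points have indices $k<n$. Their components orthogonal to $E$ have the form $\sigma v_k$ and $\sigma'v_n$. Those of their values have the form $\xi v_k-\zeta v_{k+1}$ and $\xi'v_n-\zeta'v_{n+1}$. Here $\sigma,\sigma',\xi,\xi'>0$ and $\zeta,\zeta'\ge0$. The inner product is $\xi\sigma+\xi'\sigma'+\zeta\sigma'\langle v_{k+1},v_n\rangle>0$.

*Case 2. Both points come from (16).* As $\mu\to0$,

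$$y^0\to(r/\gamma)e,\qquad U(x^0)\to-\kappa_0e,\qquad U(y^0)\to-ms.$$

For the pairs $(x^0,y^0)$, $(x^0,s)$ and $(y^0,s)$, the inner products tend respectively to $(r/\gamma)(\kappa_0-\gamma m)$, $\kappa_0\gamma$ and $m(1-r)$. All are positive by (10).

*Case 3. $X$ comes from (17)–(18) and $Y$ from (16).* By Proposition 6, $X$ is within $o(1)$ of some $p\in\Sigma$, uniformly in its index. Its value is $-\kappa e$ plus a vector orthogonal to $E$ of norm at most $4\kappa$, and $Y\in E$. Up to a uniform $o(1)$, the inner products for $Y=x^0$, $Y=s$ and $Y=y^0$ are therefore

$$(\kappa_0-\kappa)\langle e,p\rangle\ge(\kappa_0-\kappa)r\gamma,\qquad\kappa(\gamma-\langle e,p\rangle)\ge\kappa(\gamma-r),$$

$$\kappa\Big(\frac r\gamma-\langle e,p\rangle\Big)-m\big(r-\langle s,p\rangle\big)\ge\frac{r(1-\gamma)}{\gamma}(\kappa-\gamma m),$$

where we used (9). By (10) and $r<\gamma<1$, these lower bounds are positive, and they do not depend on $\mu$. □

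**Theorem 3.** *Fix any parameters $\delta,\{\beta_k\}$ of Algorithm A, and let $0<d<\rho$ and $\varepsilon>0$. There is an integer $N$ such that, whenever $\dim\mathcal H\ge N+2$, some Lipschitz, strongly monotone $T:\mathcal H\to\mathcal H$ has the following property. Its zero $x^*$ and the iterates of Algorithm A with $C=\mathcal H$ satisfy*

$$\|x^0-x^*\|=\rho,\qquad\|x^1-x^*\|\le d+\varepsilon,\qquad\|x^N-x^*\|\ge\sqrt{d(2\rho-d)}-\varepsilon.$$

*Proof.* Replacing $T$ by $\rho T(\cdot/\rho)$ multiplies the iterates started at $0$ by $\rho$, so we may assume $x^0=0$ and $\rho=1$. Carry out the construction with $r=1-d$. By Proposition 7 and Lemma 5, there is a Lipschitz, strongly monotone $T_0$ taking the values (16)–(18). For $\Lambda>0$, define

$$T(x):=T_0(x)+\Lambda\sum_{k=1}^N\min\{\langle x,v_k\rangle,0\}\,v_k.$$

The added term is monotone and Lipschitz, and it vanishes at all the prescribed points. So $T$ takes the same values there, and $x^*=s$. We check that, for small $\mu$ and then large $\Lambda$, Algorithm A generates $x^1,\dots,x^N$. Since $C=\mathcal H$, the test (1) reads

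$$\big\langle T\big(x^k-2^{-j}\beta_kT(x^k)\big),T(x^k)\big\rangle\ge\delta\|T(x^k)\|^2.\tag{19}$$

For $k=0$ and $j=0$, the trial point is $y^0$. As $\mu\to0$, the two sides of (19) tend to $m\gamma\kappa_0$ and $\delta\kappa_0^2$, so the test succeeds by (10). As $\langle x^1,y^0\rangle=\|x^1\|^2$, we get $H_0=\{z:\langle x^1,z\rangle\ge\|x^1\|^2\}$. Since $W_0=\mathcal H$, the first iterate is $x^1$.

Let $1\le k<N$. For $j<j_k$, the trial point has $v_k$-coordinate

$$w_k\big(1-2^{j_k-j}(1-\theta)\big)\le-(1-2\theta)w_k<0,$$

and its other $v_i$-coordinates vanish. Since $\langle T(x^k),v_k\rangle>0$, the left-hand side of (19) tends to $-\infty$ as $\Lambda\to\infty$. There are finitely many such pairs $(k,j)$, so one value of $\Lambda$ makes all these tests fail. For $j=j_k$, the trial point is $y^k$, and

$$\langle T(y^k),T(x^k)\rangle=\kappa^2\Big(1+\frac{a_kw_k^2}{b_k^2}\Big)\ge\delta\|T(x^k)\|^2$$

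because $a_k>\delta$. Thus the search returns $y^k$.

By Proposition 6(ii), $x^{k+1}$ lies on the boundary of $W_k$. The same item, with (11), (17) and (18), gives

$$\frac{b_k}{\kappa}\langle T(y^k),x^{k+1}-x^k\rangle=-\|x^{k+1}-x^k\|^2,$$

$$\frac{b_k}{\kappa}\langle T(y^k),x^k-y^k\rangle=(1-\theta)(b_k^2+a_kw_k^2)=\|x^{k+1}-x^k\|^2.$$

Adding these identities shows that $x^{k+1}$ lies on the boundary of $H_k$ too. By (18),

$$x^0-x^{k+1}=a_k(x^0-x^k)+\frac{b_k}{\kappa}T(y^k),$$

which is a nonnegative combination of the outer normals of $W_k$ and $H_k$. Hence $x^{k+1}=P_{H_k\cap W_k}(x^0)$, in agreement with (2).

As $\mu\to0$, we have $\|x^1-s\|^2=d^2+\mu^2\to d^2$. By Proposition 6(iii), $\|x^N-s\|^2\to1+r^2-2r\gamma$. The last quantity tends to $1-r^2=d(2-d)$ as $\gamma\downarrow r$. It suffices to choose $\gamma$ close to $r$, and then $\mu$ small. □

We can now determine the three rebounds announced in the introduction.

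**Theorem 4.** *Let $0<d<\rho$.*

*i) If $\dim\mathcal H\ge3$, every deterministic nearest-solution method satisfies $r(\rho,d)\ge\omega(\rho,d)$, and Algorithm B satisfies $r(\rho,d)=\omega(\rho,d)$.*

*ii) If $\mathcal H$ is infinite dimensional, Algorithm A satisfies $r(\rho,d)=\omega_A(\rho,d)$ for every choice of its parameters.*

*iii) $1<\omega_A(\rho,d)/\omega(\rho,d)<\sqrt2$, and this ratio tends to $\sqrt2$ as $d/\rho\to0$.*

*Proof.* i) Apply Corollary 1 with $\rho/(1+\varepsilon)$ and $d_1=d/(1+\varepsilon)$. By homogeneity, $r(\rho,d)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\omega(\rho,d)$ for every $\varepsilon\in(0,1)$. By Theorem 2, Algorithm B is a nearest-solution method. Theorem 2(i) and the monotonicity in Lemma 2 give the reverse inequality for it.

ii) The upper bound follows from Proposition 5 and Lemma 2. For the lower bound, apply Theorem 3 with $d-\varepsilon$ in place of $d$, and let $\varepsilon\to0$.

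iii) This follows from Lemma 2 and (3). □
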